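# Tight bounds for training error-tolerant neural networks on superpositions of examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allcock, Hsieh, Kerenidis and Zhang gave a quantum algorithm that trains a feedforward network while tolerating an error $\epsilon$ in each inner product. For $T$ iterations with mini-batches of size $M$, its running time grows as $(TM)^{3/2}$. They asked whether superpositions of training inputs could save iterations or shrink the mini-batches. We determine the possible saving when every update obeys a uniform norm bound, a worst-case form of their parameter $R$. For fixed $R$ and $\epsilon$, a network with $E$ edges can be trained with $\tilde O(\sqrt{E\,TM})$ queries to the examples. No convexity, smoothness or stability is assumed, and $M$ may equal one. If errors are measured in root mean square across a layer, $E$ can be replaced by the number of neurons $N$. For a square layer and $R\ge20\epsilon$, both bounds are optimal up to logarithms whenever they are below $TM$, and classical algorithms need $\Omega(TM)$ queries. Given quantum random-access gates and polylogarithmic weight norms, the running time is $\tilde O(N\sqrt{E\,TM})$, which is likewise optimal for entrywise errors when $TM\ge E$.

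## I. Introduction

Stochastic gradient descent trains a neural network through a long chain of small updates, each computed from the weights left by its predecessors. Quantum algorithms that follow this procedure have concentrated on making a single update cheaper [1–3]. In particular, Allcock, Hsieh, Kerenidis and Zhang [1] allowed every inner product in the forward and backward passes to be slightly wrong. They obtained a cost per example proportional to the number of neurons rather than edges, with an overhead of $\sqrt{TM}$. Their algorithm still visits all $TM$ examples in turn, and they close by asking whether feeding in superpositions of examples could help.

There are two reasons for doubt. Superposition helps to average examples at a fixed set of weights, but examples in different iterations see different weights. Moreover, an estimated update leaves an error in the weights, and these errors accumulate.

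In this work we show that the error model of [1] overcomes both difficulties. The weights move slowly, so one slightly stale copy can serve for many iterations, and all their examples can be processed in superposition. Errors can be kept from accumulating by measuring the sums of updates on logarithmically many time scales at once. Under a uniform bound on the updates, the exponent of $TM$ then falls from $3/2$ to $1/2$. We prove that it can fall no further, and we find the optimal dependence of the query count on the network size.

Superposed data have been used before to estimate one gradient at a time [4, 5]. Quantum stochastic optimization methods [6–8] find a minimizer of a convex function, or a stationary point of a smooth one, with speedups that depend on the dimension. Other proposals treat training through a linear system, either in the neural tangent kernel regime [9] or for sparse dissipative dynamics [10]. Our algorithm instead carries out a prescribed error-tolerant training procedure on an arbitrary network, and returns classical weights. We know of no earlier algorithm that does so at a cost sublinear in the number of steps.

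Several of our tools are borrowed.

- Reading a vector sum from a phase is the method of Cornelissen, Hamoudi and Jerbi [11], which builds on Jordan [12]. Isotropic estimation errors appear in [7] and Gaussian phase estimation in [13].
- The time scales form the binary tree mechanism of differential privacy [14, 15], which was applied to training in [16].
- We make estimates reproducible by randomly shifted rounding, as in [17].
- The lower bounds use the adversary method [18] on approximate counting [19], in the manner of lower bounds for mean estimation [11, 20].

## II. Results

Write $S=TM$ and

$$\kappa=\sqrt{TM}\,R/\epsilon .$$

The parameter $R$ is defined below. Informally, $\kappa$ bounds how far training can move the response of a neuron to a fixed vector, in units of $\epsilon$.

**Quantum training** [Theorem 1]. *For $R$-bounded instances with $\kappa\ge1$, training takes $\tilde O(\kappa\sqrt E)$ queries with entrywise errors and $\tilde O(\kappa\sqrt N)$ queries with root-mean-square errors.*

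**Optimality** [Theorem 2]. *For a square layer with $R\ge20\epsilon$, these bounds are optimal up to logarithms until they reach $TM$. Classically, $\Omega(TM)$ queries are needed.*

**Convergence** [Theorem 3]. *For logistic regression on inputs of norm at most one, the same method comes within $\alpha$ of the best unit-norm predictor using $\tilde O(\alpha^{-3/2})$ queries. Its output may have large norm. The exponent is optimal, and classical algorithms need $\Omega(\alpha^{-2})$.*

The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and the inverse failure probability.

### A. Robust training

The network has layers of sizes $n_1,\dots,n_L$, with $N=\sum_l n_l$ and $E=\sum_{l\ge2}n_ln_{l-1}$. A bias is treated as a weight from a neuron with constant activation. A *pass* on an example $(x,y)$ sets $a^1=x$ and computes

$$z^l=W^la^{l-1},\quad a^l=f(z^l),\quad \delta^L=f'(z^L)\circ\nabla C(a^L,y),\quad \delta^{l-1}=f'(z^{l-1})\circ(W^l)^T\delta^l .$$

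Here $\circ$ is the entrywise product. The pass contributes the update

$$\Delta^l=-\frac{\eta^{t,l}}{M}\,\delta^l(a^{l-1})^T .$$

Iteration $t$ performs $M$ passes and then adds their updates to the weights. The initial weights are given explicitly and may have any rank.

A *query* takes a position in the sequence of $S$ examples, possibly in superposition, and returns that example with its step sizes. We assume that labels consist of $O(N)$ numbers, that $f$ and $f'$ take unit time, and that $\nabla C$ takes time $\tilde O(N)$. As in [1], arithmetic is treated as exact.

For $v\in\mathbb R^n$ let $\|v\|_{\max}=\max_j|v_j|$ and $\|v\|_{\rm rms}=\|v\|/\sqrt n$, where $\|v\|$ is the Euclidean norm. Fix one of these two norms and call it $\|\cdot\|_*$.

A *run* is an execution of the $T$ iterations in which every product $W^la^{l-1}$ and $(W^l)^T\delta^l$ is replaced by some vector within $\epsilon$ of it in $\|\cdot\|_*$. Everything else is exact. The $(\epsilon,\gamma)$-networks of [1] require each inner product $s$ to be estimated within $\epsilon\max\{1,|s|\}$ with probability $1-\gamma$. A run in the max norm therefore meets their requirement. The rms norm is a relaxation of the max norm.

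We are given positive numbers $A_l$, $D_l$ and $R$. An instance is *$R$-bounded* if every pass of every run satisfies, for all $l,j,k$,

$$\|a^{l-1}\|\le A_l,\qquad \|\delta^l\|\le D_l,\qquad A_l\|\Delta^l_{j\cdot}\|\le \frac R{\sqrt S},\qquad D_l\|\Delta^l_{\cdot k}\|\le \frac R{\sqrt S}. \tag{1}$$

Up to sign, these row and column norms are the entries of the history matrices $X^{[t,l,j]}$ and $\tilde X^{[t,l,k]}$ of [1]. Thus (1) bounds their factors $R_a$ and $R_\delta$ by $R$, apart from the contribution of the initial weights. It is a stronger assumption than theirs, since it concerns every update rather than an average.

For running times we also need a given bound $R_e$ on the weights, valid throughout every run:

$$\Sigma(W):=\sum_l\Big(A_l\sum_j\|W^l_{j\cdot}\|+D_l\sum_k\|W^l_{\cdot k}\|\Big)\le NR_e .$$

The *training problem* is to output matrices $\hat W^l$ such that the final weights $W^l$ of some run satisfy

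$$\|(\hat W^l-W^l)a\|_*\le\epsilon\quad\text{for all } l \text{ and all } \|a\|\le A_l. \tag{2}$$

Evaluation with $\hat W$ is then a robust evaluation of the trained network, on every input whose activations respect the bounds $A_l$.

### B. Quantum training

We use two ingredients, both proved in the Methods section. A *random-access gate* swaps a qubit with a memory qubit whose address may be in superposition. We charge polylogarithmic time for it.

**Noisy sums.** A *dyadic interval* has the form $\{(j-1)2^i+1,\dots,j2^i\}$. The binary expansion of $k\le K$ partitions $\{1,\dots,k\}$ into a family $\mathcal D(k)$ of at most $h=\lfloor\log_2K\rfloor+1$ dyadic intervals.

**Lemma 1.** *In each round $k=1,\dots,K$, suppose we have coherent access to $B$ vectors in $\mathbb R^d$, each of norm at most $\lambda$, with sum $U_k$. They may depend on all earlier outputs. There is a quantum algorithm that makes $\tilde O(1+B\lambda)$ queries per round and, after round $k$, outputs a vector $Y_I$ for each dyadic interval $I$ ending at $k$. Its transcript is within total variation distance $\xi$ of the ideal process*

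$$Y_I=\sum_{k\in I}U_k+Z_I,\qquad Z_I\sim\mathcal N(0,I_d)\ \text{independent}.$$

*It takes time $\tilde O(d)$ per round and per query. With random-access gates the time per query is $\tilde O(\sqrt d)$, provided a query describes its vector $u$ so that $u_j$, $\|u\|_1$ and the state proportional to $\sum_j\sqrt{|u_j|}\,|j\rangle$ are available in polylogarithmic time.*

**Reproducible passes.** To be summed in superposition, an update must be a definite function of its example. Give each row and each column of each weight matrix an independent uniform shift $\theta\in[0,1)$. In a *rounded pass*, every inner product is rounded to the nearest point of $(\epsilon/3)(\mathbb Z+\theta)$, using its own shift. If a bound in (1) is violated, the pass aborts and its update is zero.

**Lemma 2.** *Fix an example and weights $\hat W$, and allow $\tilde O(E)$ preprocessing of the weights. With probability $1-\xi$ over the shifts, the rounded pass can be computed coherently, to error $\xi$, in time $\tilde O(N+\Sigma(\hat W)/\epsilon)$ using random-access gates.*

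Group the iterations into $K=\lceil T/r\rceil$ rounds of $r=\lceil T/(3\kappa)\rceil$ iterations each, padding the last round with zero updates. Put $B=rM$. For $\kappa\ge1$ we have $K\le3\kappa+1$ and $KB\le2S$.

Let $G$ be a sufficiently large constant times $\sqrt{h\log(2NK/\gamma)}$, and define

$$\omega_l=\min\Big\{\frac{\sqrt{n_l}}{A_l},\frac{\sqrt{n_{l-1}}}{D_l}\Big\},\qquad \mu_l=\begin{cases}n_ln_{l-1}&\text{(max)}\\ n_l+n_{l-1}&\text{(rms)},\end{cases}\qquad \sigma_l=\frac{\epsilon\,\omega_l}{G\sqrt{\mu_l}} .$$

---

**Subroutine 1 (Training on superpositions).**

1. Let $\hat W_0=W_0$ be the initial weights.
2. For $k=1,\dots,K$:
   - Draw fresh shifts.
   - Associate with each example of the round the vector $u=(\Delta^l/\sigma_l)_l\in\mathbb R^E$, where $\Delta^l$ comes from its rounded pass at $\hat W_{k-1}$.
   - Perform round $k$ of Lemma 1 on these vectors.
   - Set $\hat W^l_k=W^l_0+\sigma_l\sum_{I\in\mathcal D(k)}Y_I^l$, where $Y^l_I$ is the block of $Y_I$ for layer $l$.
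3. Output $\hat W_K$.

---

**Theorem 1.** *Let $\kappa\ge1$. On $R$-bounded instances, Subroutine 1 solves the training problem with probability at least $1-\gamma$. It has at most $3\kappa+1$ rounds and makes*

$$\tilde O(\kappa\sqrt E)\ \text{ queries in the max norm},\qquad \tilde O(\kappa\sqrt N)\ \text{ queries in the rms norm}.$$

*It can be implemented with $\tilde O(E)$ ordinary gates per query. With random-access gates, its total time in either norm is $\tilde O\big(\kappa N\sqrt E\,(1+R_e/\epsilon)\big)$.*

*Proof.* **Queries.** Every update obeys (1) or is zero, so $\|\Delta^l\|_F\le\omega_lR/\sqrt S$. Hence

$$\|u\|\le\lambda:=\frac{G\kappa}{S}\Big(\sum_l\mu_l\Big)^{1/2}.$$

Lemma 1 uses $\tilde O(K+KB\lambda)=\tilde O\big(\kappa(\sum_l\mu_l)^{1/2}\big)$ queries. The sum $\sum_l\mu_l$ equals $E$ in the max case and is at most $2N$ in the rms case.

**Correctness.** Take $\xi=\gamma/4$ in Lemma 1 and consider the ideal process. Let $W_k$ be $W_0$ plus the updates of all examples in the first $k$ rounds. Then

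$$\hat W_k^l-W_k^l=\sigma_l\sum_{I\in\mathcal D(k)}Z^l_I .$$

The matrix $\sum_IZ^l_I$ has independent Gaussian entries of variance at most $h$. By Gaussian norm bounds and a union bound, the following hold for all $k,l$ with probability $1-\gamma/4$:

- its rows have norm at most $G\sqrt{n_{l-1}}/3$;
- its columns have norm at most $G\sqrt{n_l}/3$;
- its operator norm is at most $G\sqrt{n_l+n_{l-1}}/3$.

Use the first two bounds in the max case and the third in the rms case. Since $\omega_lA_l\le\sqrt{n_l}$ and $\omega_lD_l\le\sqrt{n_{l-1}}$, we get

$$\|(\hat W^l_k-W^l_k)a\|_*\le\epsilon/3,\qquad \|(\hat W^l_k-W^l_k)^T\delta\|_*\le\epsilon/3 \tag{3}$$

for all $\|a\|\le A_l$ and $\|\delta\|\le D_l$. These inequalities hold for all such vectors simultaneously. This matters because the activations depend on the noise.

At any iteration of round $k$, the accumulated weights differ from $W_{k-1}$ by at most $(r-1)M\le S/(3\kappa)$ updates. By (1), these change each entry of either product by at most

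$$\frac S{3\kappa}\cdot\frac R{\sqrt S}=\frac\epsilon3 .$$

Rounding adds at most $\epsilon/6$. So each product in a rounded pass is within $\epsilon$ of the product with the current accumulated weights, provided its vector obeys (1).

Now argue by induction along the passes. The computation so far is an initial segment of a run, since it can be completed with exact products. The next vector or update therefore obeys (1), and the next product is accurate enough. No pass aborts, the $S$ passes form a run, and (3) with $k=K$ gives (2).

**Time.** Computed directly, a rounded pass takes $\tilde O(E)$ gates. For the faster implementation, the row and column bounds above give

$$\Sigma(\hat W_k)\le NR_e+\frac\epsilon3\sum_l(n_l+n_{l-1})\sqrt{n_ln_{l-1}/\mu_l}.$$

The last sum is at most $2N$ in the max case. In the rms case it is at most $\sqrt{2NE}$, by Cauchy–Schwarz.

Apply Lemma 2 with $\xi$ polynomially small, so that its failures over all $S$ examples and its errors over all calls total at most $\gamma/2$. The vector $u$ is a concatenation of outer products. Trees of partial sums for the entries of $|\delta^l|$ and $|a^{l-1}|$, built in time $\tilde O(N)$, therefore give the description that Lemma 1 requires.

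Since $\sqrt E\le N$, a query costs $\tilde O(N+NR_e/\epsilon)$, plus $\tilde O(\sqrt{NE})$ in the rms case. Each round costs a further $\tilde O(E)$. Multiplying by the numbers of queries and rounds, and using $N\le2E$, gives the stated time. ∎

### C. Lower bounds

**Theorem 2.** *Let $0<\epsilon<1$, $R\ge20\epsilon$ and $TM\ge2$, and let $n\ge2$ be a power of two. Consider a single $n\times n$ layer with identity activation and a cost linear in its output, so that $N=2n$ and $E=n^2$. For algorithms that succeed with probability $2/3$ on all $R$-bounded instances:*

*(a) Quantum training needs $\Omega(\min\{TM,\kappa\sqrt E\})$ queries in the max norm and $\Omega(\min\{TM,\kappa\sqrt N\})$ queries in the rms norm.*

*(b) The second bound also holds if no weights are output, and the task is only an $(\epsilon,1/3)$-evaluation of the trained network, in the sense of [1], on one fixed input.*

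*(c) A classical algorithm needs $\Omega(TM)$ queries for each of these tasks.*

*(d) If the data are read one entry at a time, then for a suitable cost computable in time $O(N)$, the bounds in (a) and (b) are multiplied by $N$. This holds even with $R_e=O(R\sqrt{\log TM})$.*

The proof is in the Methods section. Take $R$ and $\epsilon$ to be constants in this range, $R_e$ a sufficiently large polylogarithm, and $TM\ge E$. Theorems 1 and 2 then determine the worst-case running time of max-norm training as

$$\tilde\Theta\big(N\sqrt{E\,TM}\big).$$

For $TM\gg E$ this is less than the time needed to read the examples.

### D. Convergence

The definition of a run does not promise that the network learns. For a single logistic neuron we can prove that it does, and faster than any classical method allows. Let $\mathcal T$ be a finite training set with $x\in\mathbb R^d$, $\|x\|\le1$ and $y=\pm1$, and let

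$$F(w)=\frac1{|\mathcal T|}\sum_{(x,y)\in\mathcal T}\log\big(1+e^{-y\langle w,x\rangle}\big).$$

**Theorem 3.** *Let $0<\alpha\le1/128$. A quantum algorithm can find $w\in\mathbb R^d$ with $\mathbb EF(w)\le\min_{\|w^*\|\le1}F(w^*)+\alpha$ using $\tilde O(\alpha^{-3/2})$ queries to $\mathcal T$. In the worst case over instances with $d$ and $|\mathcal T|$ polynomial in $1/\alpha$, quantum algorithms need $\Omega(\alpha^{-3/2})$ queries and classical algorithms need $\Omega(\alpha^{-2})$. If the output must satisfy $\|w\|\le1$, quantum algorithms also need $\Omega(\alpha^{-2})$.*

The advantage thus depends on leaving noise in the weights, large in norm but small in its effect on predictions. An error decaying with the same exponent $2/3$ is known for differentially private smooth linear models [21].

## III. Discussion

The table compares the bounds for $TM\ge E$, suppressing logarithms and the dependence on $R$, $R_e$ and $\epsilon$.

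| | Queries | Time |
|---|---|---|
| Standard training | $TM$ | $TM\,E$ |
| Algorithm of [1] | $TM$ | $(TM)^{3/2}N$ |
| Max norm, upper and lower bound | $\sqrt{E\,TM}$ | $N\sqrt{E\,TM}$ |
| Rms norm, upper bound | $\sqrt{N\,TM}$ | $N\sqrt{E\,TM}$ |
| Rms norm, lower bound | $\sqrt{N\,TM}$ | $N\sqrt{N\,TM}$ |

**Iterations and mini-batches.** Both savings envisaged in [1] occur. The weights are written out only $O(\kappa)$ times, however many iterations there are. For fixed step sizes and norm bounds, $\kappa$ is proportional to $\eta T$ and does not depend on $M$. Holding $R$ fixed corresponds to the usual scaling $\eta/M\propto1/\sqrt{TM}$.

**The tolerance is needed during training.** Take one weight, initially zero, with input $x=1$, cost $-y_1a-y_2|a|$ and $\eta/M=R/\sqrt S$. Use labels $(\pm1,0)$ in the first half of the iterations and $(0,1)$ afterwards. Barring a tie, exact training ends with a weight of magnitude at least $\kappa\epsilon/2$, whose sign is the majority of the early labels. Finding that sign takes $\Omega(TM)$ quantum queries [22]. So Theorem 1 has no counterpart for approximating the result of exact training.

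**Overfitting.** It was suggested in [1] that quantum estimation noise may protect against overfitting. For Subroutine 1 this can be proved. Suppose the sequence consists of $e=S/|\mathcal T|$ epochs over independent, identically distributed examples, in an order independent of the data, and that the hypotheses of Theorem 1 hold for every draw.

Replace one example, keeping the earlier outputs and shifts fixed. The changes in the sums $U_k$ have total norm at most $2e\lambda$. The chain rule bounds the relative entropy between the two ideal transcripts by $h(2e\lambda)^2/2$, so their total variation distance is at most $e\lambda\sqrt h$.

Exchanging a training example for a fresh one, as in [23], now bounds the expected gap between training and test error rates by $\tilde O(Q/|\mathcal T|)+O(\gamma)$. Here $Q$ is the query bound of Theorem 1.

**Limitations.** The errors in our run are strongly correlated between examples. The definition in [1] permits this, but their simulations used fresh noise for each inner product, and we have run no experiments. The fast implementation needs quantum-writable memory, which is stronger than the qRAM of [1]. The query bounds do not need it.

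We leave two questions open. Can (1) be replaced by the averaged bounds of [1]? If only one prediction of a max-norm run is wanted, where between $\kappa\sqrt N$ and $\kappa\sqrt E$ does the query complexity lie?

## IV. Methods

### A. Proof of Lemma 1

We use two results from [24]. Suppose a unitary $V$ has a Hermitian matrix $O$ as its top-left block.

- *Simulation.* The operator $e^{itO}$ can be implemented to error $\xi'$ with $O(t+\log(1/\xi'))$ uses of $V$ and its inverse.
- *Amplification.* For $\Gamma>1$, with $O(\Gamma\log(\Gamma/\xi'))$ uses one obtains a unitary with block $q(O)$, where $q$ is real and $|q(x)-\Gamma x|\le\xi'$ for $|x|\le1/(2\Gamma)$.

**One coordinate.** Let $P$ be a power of two and $\tau=\sqrt{2\pi/P}$. Label basis states by the points $\tau j$ with $-P/2\le j<P/2$. Prepare

$$|\phi\rangle\propto\sum_{|p|<P\tau/2}e^{-p^2}|p\rangle ,$$

which takes polylogarithmically many gates to inverse-polynomial accuracy. Suppose we apply the phase $e^{ipw}$, where $|w|\le P\tau/4$, and then the Fourier transform $|p\rangle\mapsto P^{-1/2}\sum_xe^{-ipx}|x\rangle$. Poisson summation gives

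$$\sum_{p\in\tau\mathbb Z}e^{-p^2+ip(w-x)}=\frac{\sqrt\pi}\tau\sum_{j\in\mathbb Z}e^{-(w-x+jP\tau)^2/4}.$$

The truncated values of $p$ and the terms with $j\ne0$ contribute $e^{-\Omega(P)}$. Up to such errors, a measurement returns $x$ with probability proportional to $e^{-(x-w)^2/2}$. Adding a uniform offset in $[-\tau/2,\tau/2]$ gives a distribution within $O(\tau)$ of $\mathcal N(w,1)$. We choose $P$ to be a sufficiently large polynomial in $d$, $K$, $1+B\lambda$ and $1/\xi$.

**All intervals.** Keep $h$ registers, one for each dyadic length, each starting in $|\phi\rangle^{\otimes d}$. Let $p\in\mathbb R^d$ be the sum of their contents. In round $k$ we wish to apply $e^{i\langle p,U_k\rangle}$. This phase factorizes over registers and coordinates.

When an interval $I$ ends, its register carries the phase for $\sum_{k\in I}U_k$. We read it as above to obtain $Y_I$, and replace it with a fresh register. There are at most $2K$ readings. With exact phases, the transcript is within $\xi/2$ of the ideal process.

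**The phase.** With exact phases the state is always a product, and reading one register does not disturb the others. Hence, whatever the earlier outputs, the coordinates of $p$ in the computational basis are independent, symmetric and subgaussian with variance proxy $O(h)$.

Call $p$ *good* if $\|p\|_{\max}\le H$ and $|\langle p,u\rangle|\le H\lambda$ for all $B$ vectors $u$ of the round. For a suitable $H=O(\sqrt{h\log(2BdK/\xi)})$, the part of the state on which $p$ is not good has norm at most $\xi/(8K)$.

Given an index, query $u$, rotate an ancilla to amplitude $\langle p,u\rangle/(2H\lambda)$ clipped to $[-1,1]$, and uncompute. Doing this on a uniform superposition of indices gives a block that is diagonal in $p$. For good $p$ it equals $\langle p,U_k\rangle/(2HB\lambda)$. Simulation for time $2HB\lambda$ applies the required phase with $\tilde O(1+B\lambda)$ queries. Replacing the exact phases one round at a time changes the transcript by at most $\xi/2$ in total.

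**The faster query.** We may assume $d>4$. Since $\|u\|_1\le\lambda\sqrt d$, we can prepare a state with amplitude $\sqrt{|u_j|/(\lambda\sqrt d)}$ on each $|j\rangle$ and the remainder on a dummy index. Fetch $p_j$ with random-access gates. Rotate an ancilla to the clipped amplitude $\operatorname{sgn}(u_j)p_j/H$, or to zero for the dummy index. Then undo the fetch and the preparation.

For good $p$ the resulting block is $\langle p,u\rangle/(H\lambda\sqrt d)$, of magnitude at most $1/\sqrt d$. Amplification with $\Gamma=\sqrt d/2$ recovers the block $\langle p,u\rangle/(2H\lambda)$ to inverse-polynomial accuracy in time $\tilde O(\sqrt d)$. The description of $u$ is computed and uncomputed only once around this amplification. ∎

### B. Proof of Lemma 2

Store the rows and columns of $\hat W$ in the $\ell_2$ search trees used in [1]. Build such a tree for each vector of the pass when it is produced, in total time $\tilde O(N)$. Inner product estimation [1] then approximates $\langle w,a\rangle$ to additive error $\epsilon'$, with high probability, in time $\tilde O(1+\|w\|\|a\|/\epsilon')$.

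Consider a row $w$ of $\hat W^l$ and put $c=1+A_l\|w\|/\epsilon$. Columns are treated in the same way with $D_l$. Start at $\epsilon'=\epsilon$ and halve it until the confidence interval contains no rounding boundary. If the next estimate would cost more than $N$, compute the inner product exactly instead.

Let the true value lie at distance $t\epsilon/3$ from the nearest boundary. When all estimates are accurate, we obtain the correctly rounded value in time $\tilde O(\min\{N,c/t\})$.

Each true value depends only on shifts used earlier in the pass. The numbers $t$ are therefore independent and uniform on $[0,1/2]$, if we supply fresh ones after an abort. The variables $\min\{N,c/t\}$ lie in $[0,N]$ and have means $O(c\log N)$. By a Chernoff bound, their sum is $\tilde O(N+\Sigma(\hat W)/\epsilon)$ with probability $1-\xi$.

Stop the procedure at this time limit. For such shifts it returns one fixed answer with probability polynomially close to one. Running it reversibly, copying the answer and uncomputing gives the coherent implementation. ∎

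### C. Hidden signs

Let $1\le g\le m$ with $g\equiv m\pmod 2$, and let $v$ be odd. An input consists of $J$ strings of $m$ signs, where string $i$ has sum $gs_i$ and $s\in\{\pm1\}^J$. Each sign is presented as $v$ *votes* in $\{\pm1\}$ that sum to it. A query reads one vote. The input is uniformly random among all inputs of this form.

**Lemma 3.** *Fix $\rho>0$. Suppose an algorithm outputs either $c\in[-1,1]^J$ with $\mathbb E\langle c,s\rangle\ge\rho J$, or $w$ with $\|w\|\le1$ and $\mathbb E\langle w,s\rangle\ge\rho\sqrt J$. If it is quantum, it makes $\Omega(Jmv/g)$ queries. If it is classical and $v=1$, it makes $\Omega(J\min\{m,m^2/g^2\})$ queries.*

*Proof.* Given $w$, clip its entries at $t=2/(\rho\sqrt J)$ and divide by $t$. Clipping changes $\langle w,s\rangle$ by at most $\|w\|^2/t\le\rho\sqrt J/2$. The result is a vector $c$ with correlation parameter $\rho^2/4$, so it suffices to treat the first kind of output.

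*Quantum algorithms.* Draw an input $x$ and a uniform index $i$. Choose $g$ random signs of string $i$ that equal $s_i$, and in each of them flip a random vote that equals $s_i$. The new input $x'$ has $s_i$ reversed, and $(x,x',i)$ has the same distribution as $(x',x,i)$. Given $x$, any particular vote is flipped with probability at most $\pi=4g/(Jmv)$.

Let $\psi_x$ be the state of the algorithm, and let $\Pi$ project onto queries to flipped votes. One query changes $\langle\psi_x|\psi_{x'}\rangle$ by at most $\|\Pi\psi_x\|^2+\|\Pi\psi_{x'}\|^2$, which has mean at most $2\pi$.

Write $\bar c(x)$ for the expected output on $x$. After $Q$ queries, symmetry and the trace distance bound give

$$\rho\le\tfrac12\,\mathbb E\big[s_i(\bar c_i(x)-\bar c_i(x'))\big]\le\mathbb E\sqrt{2\big(1-|\langle\psi_x|\psi_{x'}\rangle|\big)}\le\sqrt{4\pi Q}.$$

Hence $Q\ge\rho^2Jmv/(16g)$.

*Classical algorithms.* For $g>m/4$ the quantum bound suffices, so assume $g\le m/4$. Let $q_i$ be the expected number of queries to string $i$. Stop the algorithm once it has made more than $m/8$ of them, which happens with probability at most $8q_i/m$.

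Until then, a new sign of that string is positive with conditional probability in $[1/4,3/4]$. This probability changes by at most $2g/m$ when $s_i$ is reversed. The two stopped transcripts therefore have relative entropy $O(q_ig^2/m^2)$. Pinsker's inequality gives $\mathbb E[s_ic_i]=O(q_i/m+g\sqrt{q_i}/m)$. Averaging over $i$ yields

$$\rho=O\Big(\frac Q{Jm}+\frac gm\sqrt{\frac QJ}\Big),$$

which is the claim. ∎

### D. Proof of Theorem 2

**The instance.** Let $\chi_1,\dots,\chi_n$ be an orthonormal Hadamard basis, with entries $\pm n^{-1/2}$. We index the hidden strings by $J$ distinct pairs $(i,j)$. For the max norm take $J=\min\{n^2,\lfloor S/2\rfloor\}$. For the rms norm and for (b), take $J=\min\{n,\lfloor S/2\rfloor\}$, with $j=1$ in every pair. Put

$$g=\Big\lceil\frac{20\epsilon}R\sqrt{S/J}\Big\rceil,\qquad \nu=Rg\sqrt{J/S}\ge20\epsilon .$$

Let $m$ be the largest integer at most $S/J$ with the parity of $g$. Since $S/J\ge2$ and $g\le\lceil\sqrt{S/J}\rceil$, we have $m\ge g$, $Jm\ge S/3$ and $Jg^2\le4S$.

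A sign $b$ in string $(i,j)$ becomes an example with input $\chi_j$ and cost $-b\langle\chi_i,a^2\rangle$. Its label consists of $\chi_i$ and the votes whose sum is $b$. Present the strings one after another, and fill any remaining positions with zero labels.

Start from zero weights and take $\eta/M=R\sqrt{n/S}$. Whatever errors are made in the products, this example contributes

$$\Delta=R\sqrt{n/S}\;b\,\chi_i\chi_j^T .$$

Thus (1) holds with $A_2=D_2=1$, and every run ends at

$$W=\nu\sqrt{n/J}\sum_{(i,j)}s_{ij}\,\chi_i\chi_j^T,\qquad \|W\|_F=\nu\sqrt n .$$

We show that each task yields an output $w$ as in Lemma 3.

**Explicit weights.** In the max norm, (2) gives $\|\hat W-W\|_F\le\epsilon\sqrt n\le\|W\|_F/20$. Put $w_{ij}=\chi_i^T\hat W\chi_j/\|\hat W\|_F$, with $w=0$ if $\hat W=0$. Then $\|w\|\le1$, and $\langle w,s\rangle/\sqrt J$ is the cosine of the angle between $\hat W$ and $W$. It exceeds $0.99$ on success and is always at least $-1$, so its mean exceeds $0.3$. In the rms norm the same argument applies to the vectors $\hat W\chi_1$ and $W\chi_1$.

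**One evaluation.** Use the input $\chi_1$ and let $z=W\chi_1$. Each $z_k$ is a sum of independent random signs, scaled to have variance $\nu^2$. Khintchine's inequality gives $\mathbb E|z_k|\ge\nu/\sqrt3$.

Let $c_k$ be the sign of the estimate of $z_k$. If $|z_k|>\epsilon$, it is correct with probability at least $2/3$. Therefore

$$\mathbb E[c_kz_k]\ge\mathbb E|z_k|/3-2\epsilon\ge0.09\,\nu .$$

Put $w_{i1}=\langle c,\chi_i\rangle/\sqrt n$. Then $\|w\|\le1$, and $\langle w,s\rangle/\sqrt J=\langle c,z\rangle/(n\nu)$ has mean at least $0.09$.

**Counting queries.** With $v=1$, a query to an example costs $O(1)$ queries to the votes. Lemma 3 gives the quantum bound

$$\Omega(S/g)=\Omega(\min\{S,\kappa\sqrt J\}).$$

If $J=\lfloor S/2\rfloor$, this is $\Omega(S)$ because $\kappa\ge20\sqrt S$. Otherwise $J$ equals $E$ or $N/2$. This proves (a) and (b). Since $g^2=O(m)$, the classical bound is $\Omega(Jm)=\Omega(S)$, which proves (c).

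For (d), take $v=n-1$. It remains to bound $R_e$. At any time, the coefficient of $\chi_i\chi_j^T$ in the weights is $R\sqrt{n/S}$ times a partial sum of string $(i,j)$. All but one of these partial sums equal $0$ or $\pm g$.

By Hoeffding's inequality for sampling without replacement, with probability $0.99$ every partial sum has magnitude at most $g+O(\sqrt{m\log S})$. In that case $\|W\|_F=O(R\sqrt{n\log S})$ throughout the run, so $R_e=O(R\sqrt{\log S})$. The exceptional inputs lower the mean correlations above by at most $0.02$, and Lemma 3 still applies. ∎

### E. Proof of Theorem 3

**The algorithm.** Take $K=\lceil2/\alpha\rceil$ and $\sigma^2=\alpha/(h+1)$. Set $\hat w_0=0$. In round $k$, apply Lemma 1 to the gradients of the individual losses at $\hat w_{k-1}$, each multiplied by $-1/(\sigma|\mathcal T|)$. Then set $\hat w_k=\sigma\sum_{I\in\mathcal D(k)}Y_I$. Here $B\lambda=1/\sigma$, so the total is $\tilde O(\alpha^{-3/2})$ queries.

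Write $\nabla_k=\nabla F(\hat w_k)$. In the ideal process,

$$\hat w_k=w_k+\zeta_k,\qquad w_{k+1}=w_k-\nabla_k,\qquad \zeta_k=\sigma\sum_{I\in\mathcal D(k)}Z_I .$$

For a uniform $k\in\{0,\dots,K-1\}$, output

$$o_k=\hat w_k+\sigma Y_{\{k+1\}}=\hat w_k-\nabla_k+\sigma Z_{\{k+1\}} .$$

The logistic loss has second derivative in $[0,1/4]$. Hence the fresh noise in $o_k$ costs at most $\sigma^2/8$ in expectation, and $\nabla^2F$ is positive semidefinite with trace at most $1/4$. Smoothness and convexity give

$$\begin{aligned}F(\hat w_k-\nabla_k)-F(w^*)&\le\langle\nabla_k,\hat w_k-w^*\rangle-\tfrac12\|\nabla_k\|^2\\ &=\tfrac12\|w_k-w^*\|^2-\tfrac12\|w_{k+1}-w^*\|^2+\langle\nabla_k,\zeta_k\rangle .\end{aligned}$$

The last term need not have mean zero, because the noise is reused. Let $I\in\mathcal D(k)$ end at $j$. Then $Z_I$ first enters at time $j$ and remains in every $\zeta_i$ with $j\le i\le k$. The Jacobian of $\hat w_k$ with respect to $\sigma Z_I$ is therefore a product of matrices $I_d-\nabla^2F(\hat w_i)$, and has operator norm at most one. Gaussian integration by parts gives $\mathbb E\langle\nabla_k,\sigma Z_I\rangle\le\sigma^2/4$.

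Summing over $I$ and averaging over $k$,

$$\mathbb EF(o_k)-F(w^*)\le\frac1{2K}+\frac{(h+1)\sigma^2}4\le\frac\alpha2 .$$

To pass to the actual process, replace the output by zero if its norm exceeds $\Lambda=4(K+\sqrt d)/\alpha$. Since $\mathbb E\|o_k\|\le K+\sqrt d$, this raises the ideal expected loss by at most $\alpha/4$. The loss now lies in $[0,1+\Lambda]$, so taking $\xi=\alpha/(4+4\Lambda)$ in Lemma 1 suffices.

**The lower bounds.** Use the hidden signs with $v=1$. Turn each sign of string $i$ into an example with that label and with the $i$-th standard basis vector as input. With $\beta=g/m$ and $\varphi(t)=\log\cosh(t/2)$,

$$F(w)=\log2-\frac1J\sum_i\Big(\frac{\beta s_iw_i}2-\varphi(w_i)\Big).$$

The function $\varphi$ is convex and even, with $0\le\varphi(t)\le t^2/8$ everywhere and $\varphi(t)\ge t^2/16$ for $|t|\le2$.

Take $g=\lfloor(8\alpha)^{-1/2}\rfloor\ge4$ and $J=m=g^2$. The unit vector $\beta s$ has loss at most $\log2-3\beta^2/8$, and $\alpha\le\beta^2/8$. For a successful algorithm, the average summand therefore has expectation at least $\beta^2/4$.

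Let $c_i$ be $w_i/(8\beta)$ clipped to $[-1,1]$. Convexity gives $\varphi(t)\ge\beta|t|/2$ for $|t|\ge8\beta$, so each summand is at most $4\beta^2s_ic_i$. Hence $\mathbb E\langle c,s\rangle\ge J/16$. Lemma 3 gives $\Omega(g^3)=\Omega(\alpha^{-3/2})$ quantum queries and $\Omega(g^4)=\Omega(\alpha^{-2})$ classical queries.

Finally, suppose $\|w\|\le1$ is required. Take $m=g=1$ and $J=\lfloor(8\alpha)^{-2}\rfloor$. The vector $s/\sqrt J$ has loss at most $\log2-3/(8\sqrt J)$, so success forces $\mathbb E\langle w,s\rangle\ge\sqrt J/2$. Lemma 3 gives $\Omega(J)=\Omega(\alpha^{-2})$ quantum queries. ∎
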